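\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\pd}{\partial}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Dissipation plus a logarithm limits information transfer\\ in Markov models of perceptual multistability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dominance times of an ambiguous stimulus carry information about its contrast. Simulations of particular networks suggest that they carry more when synaptic depression drives the switches than when noise does. We bound this information for all finite Markov networks in which the input changes energies and barriers with bounded gain and leaves nonconservative forces fixed. For two percepts, the long-run Fisher information per switch in the entire sequence of dominance times is at most
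\[
K^2\bigl(1+\tfrac12\sigma+\tfrac12\ln R\bigr).
\]
Here $K$ measures the gain, $\sigma$ is the entropy produced per switch, and $R$ is the mean dominance time multiplied by the maximal rate of the readout. The bound applies to every observer and does not involve the size or connectivity of the network. When the gains are at most one and $R$ is measured against the largest total jump rate, we prove that the best possible information has order $\min\{R,\,1+\sigma+\ln R\}$. Thus networks in detailed balance reach order $\ln R$, using a hysteretic readout, and no more. A quantal model of depression whose synaptic rates are modulated by the input reaches order $R$.
\end{abstract}

\noindent{\bf Key words.} perceptual rivalry, short term depression, Fisher information, entropy production, hidden Markov model

\section{Introduction}

A subject who views an ambiguous image sees its interpretations in alternation \cite{blake02}. The dominance times are random, but their statistics depend systematically on contrast \cite{levelt65}. The sequence of switches is therefore a noisy code for the stimulus.

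Models produce switches through slow adaptation \cite{laing02}, through fluctuations in an energy landscape \cite{moreno07}, or through both \cite{shpiro09}. Kilpatrick \cite{kilpatrick12} asked which mechanism makes the better code. He simulated competitive networks with matched mean dominance times, and found that an observer comparing successive durations judged contrast more reliably as noise was traded for synaptic depression.

That comparison concerns one observer, and noise-driven networks whose dominance times are nearly exponential. Large networks that only sample an energy function can have peaked histograms \cite{gershman12}. Their hidden variables can also correlate durations across arbitrarily many switches, and an ideal observer could exploit those correlations. It is then unclear whether adaptation is needed for a good code, or whether a well designed energy landscape would do as well.

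Stochastic thermodynamics gives partial answers. In detailed balance, the time spent in a set of states has a decreasing density \cite{tu08}, and the instantaneous state of a readout cannot integrate a receptor's history \cite{govern13}. Entropy production limits the precision of currents \cite{barato15,gingrich16}, of occupation times \cite{harvey23}, and of waiting times and event counts \cite{skinner21,pietzonka24}. The closest results are the response uncertainty relations \cite{ptaszynski24,aslyamov24,kwon24}. They use entropy production to bound the signal-to-noise ratio for a change in barriers, when the observable is an integrated current or a time average of the state. The likelihood of a dominance sequence is not an observable of this kind. The bounds that cover arbitrary observables count instead all microscopic jumps that the input affects \cite{harvey23,kwon24,zheng26a}. Even in detailed balance, there can be arbitrarily many of these per switch.

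Here we bound the Fisher information of the whole dominance sequence in terms of dissipation. We allow any finite Markov network, provided the input acts on its energies and barriers with bounded gain. Theorem~\ref{main} shows that the information per switch is at most of order $1+\sigma+\ln R$ for a fixed number of percepts, where $\sigma$ is the entropy produced per switch and $R$ compares the dominance time with the timescale of the readout. We then show that the logarithm is attained in detailed balance with a hysteretic readout, and that a simple quantal model of depression attains order $R$. Theorem~\ref{sharp} gives the optimal order for all $R$ and $\sigma$ when every jump rate is limited. In this sense, the advantage proposed in \cite{kilpatrick12} holds against every energy landscape with comparable gain and every observer, and it is exponentially large.

\section{Materials and Methods}\label{methods}

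\subsection{Network and input}

The network state $X_t$ is an irreducible continuous-time Markov chain on a finite set $\Omega$. It includes all neural and synaptic variables. The jump rates $r(x,y)$ are continuously differentiable in a stimulus parameter $\theta$, and the set of positive rates does not depend on $\theta$. At the value of $\theta$ under study we assume that every positive rate satisfies
\begin{equation}\label{gain}
\pd_\theta\ln r(x,y)=g(x)+a(x,y),\qquad a(x,y)=a(y,x),\qquad |g|\le G_E,\quad |a|\le G_B .
\end{equation}
To interpret this, write $r(x,y)=\exp[E(x)-B(x,y)+F(x,y)/2]$, with energies $E$, symmetric barriers $B$ and antisymmetric forces $F$ \cite{owen20}. Then (\ref{gain}) holds if the input changes $E$ and $B$ with {\em gains} $G_E$ and $G_B$ and does not change $F$.

We call a network {\em noise-driven} if it obeys detailed balance for every $\theta$. It then has this form with $F=0$. An example is the stochastic Hopfield network on $\{0,1\}^d$ with
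\[
E(x)=-\bigl(\tfrac12x\cdot Mx+I_\theta\cdot x\bigr)/\varepsilon,\qquad B(x,y)=\tfrac12\bigl[E(x)+E(y)\bigr],
\]
for which both gains are at most $\|\pd_\theta I_\theta\|_1/\varepsilon$. Note that $G_E$ bounds the effect of the input on the total energy, so it can grow with the number of stimulated neurons.

\subsection{Reading out percepts}

There are $m\ge2$ percepts. An {\em edge} is an unordered pair $\{x,z\}$ with $r(x,z)+r(z,x)>0$. Each percept $i$ has a nonempty set $C_i$ of {\em reporting} edges, and its other edges are {\em silent}. While $i$ is dominant, the first jump $x\to z$ along an edge of $C_i$ causes a switch to a prescribed percept $\varphi_i(x,z)\ne i$. These rules do not depend on $\theta$. We fix a {\em readout rate} $\Lambda$ such that
\begin{equation}\label{Lam}
\sum_{x:\,\{x,z\}\in C_i}r(z,x)\le\Lambda\qquad\text{for all $i$ and all $z\in\Omega$}.
\end{equation}
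Any bound on the total jump rates will do, but (\ref{Lam}) does not restrict edges that are always silent. Two common readouts are special cases.

{\bf Threshold and hysteretic readouts.} Take disjoint nonempty sets $A_1,\dots,A_m\subset\Omega$, and let the percept be the index of the set visited most recently. Then $C_i$ consists of the edges with exactly one end in $\bigcup_{j\ne i}A_j$. This is a threshold readout if the sets cover $\Omega$, and a hysteretic readout otherwise.

{\bf Detectors with a finite rate.} Let percept $i$ change to $j$ at a rate $\kappa_{ij}(X_t)$. For each nonzero function $\kappa_{ij}$, append to the network a bit that flips in either direction at that rate, and put these flips in $C_i$. This produces no entropy, and (\ref{gain}) holds with $\max(G_B,G_E)$ in place of $G_B$. We may take $\Lambda=\max_{i,x}\sum_j\kappa_{ij}(x)$, however fast the network itself is.

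\subsection{Information and dissipation}

We start from a fixed state and percept. Let $T_k$ be the $k$th dominance time and $Y_k$ the percept that follows it. Put $S_n=T_1+\dots+T_n$. The observer sees the record $W_n=(T_k,Y_k)_{k\le n}$, whose Fisher information about $\theta$ we denote by $\F_n$. We define
\[
\F=\limsup_{n\to\infty}\frac{\F_n}{n},\qquad \la T\ra=\lim_{n\to\infty}\frac{\E S_n}{n},\qquad R=\Lambda\la T\ra\ge1 .
\]
The second limit exists because $(X_{S_k},Y_k)$ is a finite Markov chain.

Bounding $\F_n$ limits every observer. An unbiased estimate of $\theta$ has variance at least $1/\F_n$. Moreover, the probability of any event determined by $W_n$ has derivative at most $\frac12\sqrt{\F_n}$ in absolute value. Hence any decision between equally likely stimuli $\theta_0<\theta_1$, including the Bayesian one, is correct with probability at most $\frac12+\frac14\int_{\theta_0}^{\theta_1}\sqrt{\F_n}\,\d\theta$.

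With $\pi$ the stationary law, the entropy produced per switch is
\[
\sigma=\la T\ra\sum_{x,y}\pi(x)r(x,y)\ln\frac{r(x,y)}{r(y,x)} .
\]
It vanishes in detailed balance, and it is infinite if some jump has no reverse. When it is finite, we let $s_n$ be the sum of $\ln[r(x,y)/r(y,x)]$ over all jumps $x\to y$ in $(0,S_n]$.

\section{Results}

We first prove a ceiling on information transfer. We then construct noise-driven and depression-driven networks that show how close one can come to it.

\begin{theorem}\label{main}
Take any network and readout of Section~\ref{methods}, with an input satisfying {\rm(\ref{gain})} and with $\sigma<\infty$. Put $K=G_B+6G_E$. For every $n\ge1$,
\begin{equation}\label{finite}
\F_n\le K^2\left[n+\frac12\E s_n+\frac n2\ln\frac{(m-1)\Lambda\,\E S_n}{n}+\frac12\ln|\Omega|\right].
\end{equation}
Consequently,
\begin{equation}\label{ceiling}
\F\le K^2\left[1+\frac\sigma2+\frac12\ln\bigl((m-1)R\bigr)\right].
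\end{equation}
\end{theorem}

Equality holds in (\ref{ceiling}) for the symmetric two-state network with rates $\e^\theta$, where $K=R=\F=1$ and $\sigma=0$.

The proof follows the observer's posterior distribution of the hidden state. Each switch pushes the posterior away from stationarity, and probability currents flow as it relaxes. We show that these currents control the sensitivity to the input, and then that an entropy balance controls the currents.

\subsection{Sensitivity of a single dominance period}

Fix a percept $i$ and an arbitrary initial law $p_0$ on $\Omega$. Redirect each reporting jump $x\to z$ to its own absorbing state, keeping its rate and its value of $a$. Call the set of absorbing states $\pd$. The dominance time $T$ is the absorption time, which has an exponential tail by irreducibility. In this subsection $r$ and $L$ denote the rates and generator of the absorbed chain. We write
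\[
\Gamma(f,h)(x)=\sum_y r(x,y)[f(y)-f(x)][h(y)-h(x)],
\]
so that $L(fh)=fLh+hLf+\Gamma(f,h)$.

Let $p_t(x)=\mathbb P(X_t=x,\,T>t)$, which vanishes on $\pd$, and put $\la p,f\ra=\sum_{x\in\Omega}p(x)f(x)$. Dots denote time derivatives. If $f=0$ on $\pd$, then $\la\dot p,f\ra=\la p,Lf\ra$.

A {\em link} is a silent edge or a transition into $\pd$. Orient each link as $(x,y)$ and define its current, traffic and gradient by
\[
j=p(x)r(x,y)-p(y)r(y,x),\qquad w=p(x)r(x,y)+p(y)r(y,x),\qquad \nabla f=f(y)-f(x).
\]
For any symmetric function $c$,
\begin{equation}\label{links}
\sum_{x,y}p(x)r(x,y)c(x,y)[f(y)-f(x)]=\sum_{\rm links}c\,j\,\nabla f,\qquad
\la p,\Gamma(f,f)\ra=\sum_{\rm links}w\,|\nabla f|^2 .
\end{equation}
We measure the size of the currents by
\begin{equation}\label{D}
D=\int_0^\infty\sum_{\rm links}\frac{j^2}{w}\,\d t ,
\end{equation}
with $0/0=0$. This is finite because $|j|\le w$. Finally, the derivative in $\theta$ of the log likelihood of the path, given $X_0$, is the {\em score}
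\[
\xi=\sum_{\text{jumps }x\to y}[g(x)+a(x,y)]-\int_0^T\sum_y r(X_t,y)[g(X_t)+a(X_t,y)]\,\d t .
\]

\begin{lemma}\label{response}
Let $U=U(T,X_T)$ be bounded and measurable, and put $V=\E\bigl[(U-\E[U\mid X_0])^2\bigr]$. Then
\[
|\E[U\xi]|\le K\sqrt{DV}.
\]
\end{lemma}

It matters that $V$ is the variance {\em given the hidden initial state}. These variances will add up over successive periods, however strongly the periods are correlated.

\begin{proof}
Both sides are continuous in $p_0$; for $D$ this follows by dominated convergence. We may therefore assume $p_0>0$ on $\Omega$. Both sides are also continuous in $U\in L^2$, so we may assume that $U$ is smooth and compactly supported in time.

Put $u_t(x)=\E_xU(t+T,X_T)$ on $\Omega$, and $u_t=U(t,\cdot)$ on $\pd$. Then $u$ is smooth, vanishes for large $t$, and satisfies $\dot u+Lu=0$ on $\Omega$. Thus $u_t(X_t)$, stopped at $T$, is a martingale with final value $U$. Its quadratic variation and its covariation with the score give
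\begin{equation}\label{cov}
V=\int_0^\infty\sum_{\rm links}w|\nabla u|^2\,\d t,\qquad
\E[U\xi]=\int_0^\infty\sum_{\rm links}a\,j\,\nabla u\,\d t+\int_0^\infty\la p,gLu\ra\,\d t .
\end{equation}
The barrier term already contains the current, as in \cite{aslyamov24,kwon24}. The energy term does not, and $g$ may change abruptly across very fast links. The rest of the proof deals with this term.

{\bf Rewriting the energy term.} Define
\[
\psi_t(x)=\E_x[g(X_t);\,T>t],\qquad \chi_t=\int_0^t\psi_s\,\d s ,
\]
both zero on $\pd$. Then $|\psi|\le G_E$ and $|\chi|\le G_Et$. On $\Omega$ we have $L\chi=\psi-g$, and hence $(\pd_t+L)\chi=2\psi-g$. Since $\dot u$ solves the same equation as $u$, the product rule gives
\[
(\pd_t+L)(\chi\dot u)=(2\psi-g)\dot u+\Gamma(\chi,\dot u).
\]
The function $\chi\dot u$ vanishes on $\pd$, at $t=0$, and for large $t$. Pairing with $p$ and integrating in time therefore makes the left side vanish. Using $\dot u=-Lu$, and then integrating by parts in time, we obtain
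\begin{align*}
\int_0^\infty\la p,gLu\ra\,\d t
&=\int_0^\infty\la p,\,2\psi Lu-\Gamma(\chi,\dot u)\ra\,\d t\\
&=\int_0^\infty\la p,\,2\psi Lu+\Gamma(\psi,u)\ra\,\d t+\int_0^\infty\la\dot p,\Gamma(\chi,u)\ra\,\d t .
\end{align*}
Now
\[
\bigl(2\psi Lu+\Gamma(\psi,u)\bigr)(x)=\sum_y r(x,y)[\psi(x)+\psi(y)][u(y)-u(x)],
\]
and the weight $\psi(x)+\psi(y)$ is symmetric. By (\ref{links}) and (\ref{cov}),
\begin{equation}\label{identity}
\E[U\xi]=\int_0^\infty\sum_{\rm links}[a(x,y)+\psi(x)+\psi(y)]\,j\,\nabla u\,\d t+\int_0^\infty\la\dot p,\Gamma(\chi,u)\ra\,\d t .
\end{equation}
Put $\Phi=\dot p^{\,2}/p$ on $\Omega$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{cs}
|\E[U\xi]|\le(G_B+2G_E)\sqrt{DV}+\sqrt V\left(\int_0^\infty\la\Phi,\Gamma(\chi,\chi)\ra\,\d t\right)^{1/2}.
\end{equation}
It remains to bound the last integral by $16G_E^2D$.

{\bf The speed of the posterior.} Let $b=\dot p/p$ on $\Omega$ and $b=0$ on $\pd$, and put $J(t)=\la\Phi,1\ra$. Both $p$ and $\dot p=pb$ solve the forward equation, which preserves positivity. Hence $|b_t|\le\max|b_0|$, and $J$ decays exponentially. Substitute the forward equation into $\dot\Phi=2b\ddot p-b^2\dot p$. For $y\in\Omega$ this gives
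\[
\dot\Phi(y)=\sum_{x}p(x)r(x,y)\bigl[b(x)^2-(b(y)-b(x))^2\bigr]-\Phi(y)\sum_z r(y,z).
\]
Therefore, for every function $f$ on $\Omega\cup\pd$,
\begin{equation}\label{Phi}
\la\dot\Phi,f\ra=\la\Phi,Lf\ra-\sum_{x\in\Omega}\ \sum_{y\in\Omega\cup\pd}p(x)r(x,y)[b(y)-b(x)]^2f(y).
\end{equation}
The terms containing the values of $f$ on $\pd$ cancel on the right side.

Taking $f=1$ gives $-\dot J=\sum w|\nabla b|^2$, a version of the known decay of Fisher information about time \cite{ito20}. On the other hand, $J=\la\dot p,b\ra=\la p,Lb\ra=\sum j\,\nabla b$. It follows that $J^2\le(-\dot J)\sum j^2/w$, and so
\[
\int_0^\infty tJ\,\d t\le\sqrt D\left(\int_0^\infty t^2(-\dot J)\,\d t\right)^{1/2}=\sqrt D\left(2\int_0^\infty tJ\,\d t\right)^{1/2}.
\]
Thus
\begin{equation}\label{tJ}
\int_0^\infty tJ\,\d t\le2D .
\end{equation}

{\bf The remainder.} We use the familiar device by which a bounded martingale controls its quadratic variation. Let $f=G_E^2t^2-\chi^2$, which is nonnegative on $\Omega\cup\pd$. On $\Omega$,
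\[
(\pd_t+L)f=2G_E^2t-2\chi(2\psi-g)-\Gamma(\chi,\chi)\le8G_E^2t-\Gamma(\chi,\chi).
\]
Since $f\ge0$, equation (\ref{Phi}) implies
\[
\frac{\d}{\d t}\la\Phi,f\ra\le\la\Phi,(\pd_t+L)f\ra\le8G_E^2\,tJ-\la\Phi,\Gamma(\chi,\chi)\ra .
\]
The quantity $\la\Phi,f\ra$ vanishes at $t=0$ and as $t\to\infty$. Integrating and using (\ref{tJ}) gives $\int_0^\infty\la\Phi,\Gamma(\chi,\chi)\ra\,\d t\le16G_E^2D$. With (\ref{cs}), this proves the lemma.
\end{proof}

\subsection{Entropy balance across a switch}

We next bound $D$. The calculation is a form of the second law for a measured system \cite{sagawa10}, in which the switch is the measurement. We return to the original rates $r$ on $\Omega$. Let the period end with the jump $X_{T-}\to Z$, and let $Y$ be the next percept. Let $s$ be the sum of $\ln[r(x,y)/r(y,x)]$ over the jumps of the period, including the last. We write $H$ for Shannon entropy.

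\begin{lemma}\label{entropy}
If every jump has a reverse, then
\[
2(D-1)\le\E s+H(Z\mid T,Y)-H(X_0)+\ln\bigl((m-1)\Lambda\,\E T\bigr).
\]
\end{lemma}

\begin{proof}
On each component of the graph of silent edges, $p_t$ is either identically zero or positive for all $t>0$. Discard components of the first kind. On the others, $|\ln p_t|$ is $O(|\ln t|)$ near zero and $O(t)$ at infinity, so all integrals below converge.

On links into $\pd$ we have $j^2/w=w$. Their contribution to $D$ is the probability of absorption, which is one. On silent edges we use $(\alpha-\alpha')^2/(\alpha+\alpha')\le\frac12(\alpha-\alpha')\ln(\alpha/\alpha')$. This gives
\[
2(D-1)\le\int_0^\infty\sum_{\text{silent }x\to y}p(x)r(x,y)\left[\ln\frac{r(x,y)}{r(y,x)}+\ln\frac{p(x)}{p(y)}\right]\d t .
\]
By the forward equation,
\[
\frac{\d}{\d t}\la p,\ln p\ra=-\sum_{\text{silent }x\to y}p(x)r(x,y)\ln\frac{p(x)}{p(y)}-\sum_{\text{reporting }x\to z}p(x)r(x,z)[1+\ln p(x)] .
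\]
The left side integrates to $H(X_0)$. Combining the last two displays,
\begin{equation}\label{balance}
2(D-1)\le\E s-H(X_0)-1-\E\ln\frac{p_T(X_{T-})\,r(X_{T-},Z)}{r(Z,X_{T-})} .
\end{equation}

The joint density of $(T,Y,Z)$ is $\mu(t,l,z)=\sum_xp_t(x)r(x,z)$, where the sum is over $x$ with $\{x,z\}\in C_i$ and $\varphi_i(x,z)=l$. Summing over the same $x$, the log-sum inequality and (\ref{Lam}) give
\[
\sum_xp_t(x)r(x,z)\ln\frac{p_t(x)r(x,z)}{r(z,x)}\ge\mu(t,l,z)\ln\frac{\mu(t,l,z)}{\Lambda}.
\]
The last expectation in (\ref{balance}) is therefore at least $\E\ln\mu(T,Y,Z)-\ln\Lambda$. The differential entropy of $T$ is at most $1+\ln\E T$, the value for an exponential variable, and $Y$ takes at most $m-1$ values. By the chain rule for entropy,
\[
-\E\ln\mu(T,Y,Z)\le1+\ln\E T+\ln(m-1)+H(Z\mid T,Y).
\]
Substitution in (\ref{balance}) finishes the proof.
\end{proof}

\subsection{Information in the whole sequence}

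\begin{proof}[Proof of Theorem~\ref{main}]
Let $\xi_k$ be the score of the $k$th period, so that $\Xi=\xi_1+\dots+\xi_n$ is the score of the hidden path up to $S_n$. Both $S_n$ and the number of jumps have exponential tails, which justifies differentiating the likelihood under the expectation. The score of the record is then $\E[\Xi\mid W_n]$. Consequently
\begin{equation}\label{dual}
\F_n=\sup_Q\frac{(\E[Q\,\Xi])^2}{\Var Q},
\end{equation}
where $Q$ ranges over bounded functions of $W_n$ with positive variance.

Fix such a $Q$, and let $Q_k$ be its conditional expectation given the whole hidden path up to $S_k$. By the strong Markov property, $Q_k$ is a function of $(W_k,X_{S_k})$. Since $(Q_k)$ is a martingale,
\[
\E[Q\,\Xi]=\sum_{k=1}^n\E[Q_k\xi_k],\qquad \sum_{k=1}^n\E(Q_k-Q_{k-1})^2=\Var Q .
\]

Now condition only on the {\em observed} past $W_{k-1}$. The $k$th period is then an instance of the single-period problem, with $p_0$ the posterior law of $X_{S_{k-1}}$. Let $D_k$ be the corresponding value of (\ref{D}). The variable $Q_k$ is a function of the duration and last jump of this period, and its mean given the initial state is $Q_{k-1}$. Lemma~\ref{response} gives
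\[
\bigl|\E[Q_k\xi_k\mid W_{k-1}]\bigr|\le K\sqrt{D_k}\ \E\bigl[(Q_k-Q_{k-1})^2\mid W_{k-1}\bigr]^{1/2}.
\]
Take expectations, sum over $k$, and apply the Cauchy--Schwarz inequality. By (\ref{dual}),
\begin{equation}\label{FD}
\F_n\le K^2\sum_{k=1}^n\E D_k .
\end{equation}

Apply Lemma~\ref{entropy} under the same conditioning. Writing $H_k=H(X_{S_k}\mid W_k)$, we find
\[
2(\E D_k-1)\le\E(s_k-s_{k-1})+H_k-H_{k-1}+\E\ln\bigl((m-1)\Lambda\,\E[T_k\mid W_{k-1}]\bigr).
\]
The entropies telescope, with $H_0=0$ and $H_n\le\ln|\Omega|$. By concavity, the final terms sum to at most $n\ln((m-1)\Lambda\,\E S_n/n)$. Together with (\ref{FD}), this proves (\ref{finite}).

Finally, $\E s_n=\E\int_0^{S_n}\eta(X_t)\,\d t$, where $\eta(x)=\sum_yr(x,y)\ln[r(x,y)/r(y,x)]$. The function $\eta-\sigma/\la T\ra$ has stationary mean zero, so it lies in the range of the generator of $X$. Dynkin's formula gives $\E s_n=\sigma\,\E S_n/\la T\ra+O(1)$. Dividing (\ref{finite}) by $n$ proves (\ref{ceiling}).
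\end{proof}

\subsection{Purely noise-driven switching}

For a noise-driven network with two percepts, Theorem~\ref{main} reads
\begin{equation}\label{noise}
\F\le K^2\bigl(1+\tfrac12\ln R\bigr).
\end{equation}
For example, take a mean dominance time of 2\,s, a readout rate of 100\,Hz, and an input that acts only on barriers. Then $\F<3.65\,G_B^2$ for every such network, while two states already give $G_B^2$. A third percept raises the ceiling by only $\frac12K^2\ln2$.

The logarithm in (\ref{noise}) cannot be removed. In this and the later examples, the dominance times are independent and the input multiplies each of them by $\e^{\pm\theta}$. Their Fisher informations add, and the Cram\'er--Rao inequality gives
\begin{equation}\label{CR}
\F_n\ge\sum_{k=1}^n\frac{(\E T_k)^2}{\Var T_k}.
\end{equation}
We use the classical fact that a biased birth and death chain descends in a nearly deterministic time (see \cite{barrera09}), in the following form.

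\begin{lemma}\label{timer}
Consider a birth and death chain on $\{0,\dots,N\}$ with upward rates $\alpha_k$, where $\alpha_N=0$, and downward rates $\delta_k$. Suppose $\delta_k-\alpha_k\ge v>0$ and $\delta_k+\alpha_k\le\Lambda$ for $1\le k\le N$. The passage time $T$ from $N$ to $0$ satisfies
\[
\frac{(\E T)^2}{\Var T}\ge\frac{v^2}{\Lambda}\,\E T .
\]
\end{lemma}

\begin{proof}
The mean time $t_k$ to go from $k$ to $k-1$ satisfies $\delta_kt_k=1+\alpha_kt_{k+1}$. Downward induction gives $t_k\le1/v$. With $h(k)=t_1+\dots+t_k$, the process $t+h(X_t)$ is a martingale up to time $T$, and its final value is $T$. Its jumps have size at most $1/v$ and rate at most $\Lambda$. Hence $\Var T\le\Lambda\,\E T/v^2$.
\end{proof}

\begin{proposition}\label{log}
Fix $0<v<1$ and put $\rho=(1-v)/(1+v)$. There is a sequence of noise-driven networks with two percepts, hysteretic readouts, $G_B=1$, $G_E=0$, and total jump rates at most $\Lambda=1$, for which
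\[
\ln R=N\ln(1/\rho)+O(1),\qquad \F\ge vN/2-O(1)\qquad\text{as }N\to\infty .
\]
\end{proposition}

\begin{proof}
On $\{0,\dots,N\}$ take downward rates $\e^\theta(1+v)/2$ and upward rates $\e^\theta(1-v)/2$, and work at $\theta=0$. This chain obeys detailed balance. Let $A_1=\{N\}$ and $A_2=\{0\}$, so that the dominance periods are alternating, independent descents and climbs.

Solving the recursions for the mean passage times gives $(1-\rho^{N-k+1})/v$ from $k$ to $k-1$, and $(\rho^{-k-1}-1)/v$ from $k$ to $k+1$. The mean climb is therefore of order $\rho^{-N}$, which gives the formula for $\ln R$. The mean descent is $N/v-O(1)$. By Lemma~\ref{timer}, each descent contributes at least $vN-O(1)$ to (\ref{CR}).
\end{proof}

Here a rare fluctuation lifts the network to a state of high energy, and the descent serves as a timer. The precision of the timer grows linearly with the height, while the wait for the fluctuation grows exponentially. By (\ref{noise}), no energy landscape improves on this exchange by more than a constant factor in the information.

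\subsection{Switching driven by depression}

In the space-free network of \cite{kilpatrick12}, the synaptic resources of the dominant population obey $\tau\dot q=1-q-\beta q$. The suppressed population escapes when $q$ falls to a level $I\in(1/(1+\beta),1)$. We consider a quantal version with $N>1/(1-I)$ release sites per population.

The state consists of the dominant population and its number $k$ of available sites. Depletion $k\to k-1$ has rate $\beta k/\tau$, and recovery $k\to k+1$ has rate $(N-k)/\tau$. The depletion that would bring $k$ to $\lfloor IN\rfloor$ instead transfers dominance to the other population.

We depart from \cite{kilpatrick12} in two further ways. First, recovery during suppression is complete, so each period starts at $k=N$. Second, the stimulus asymmetry $\theta$ acts on the synaptic rates rather than on the escape level. It multiplies them by $\e^{-\theta}$ while the first population is dominant, and by $\e^\theta$ while the second is. The jumps that change dominance have no reverses, so (\ref{gain}) holds with $G_B=1$ and $G_E=0$. At $\theta=0$, all total jump rates are at most $\Lambda=(1+\beta)N/\tau$.

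\begin{proposition}\label{dep}
At $\theta=0$, this depressing network has $R\ge(1-I)N$ and
\[
\F\ge\gamma R,\qquad \gamma=\left(I-\frac1{1+\beta}\right)^2 .
\]
Any noise-driven network with two percepts and the same gains that transmits as much information per switch must have a timescale ratio $R'\ge\e^{2\gamma R-2}$.
\end{proposition}

\begin{proof}
Each period contains at least $(1-I)N$ jumps, which gives the bound on $R$. For $k>IN$, the depletion rate exceeds the recovery rate by at least $v=[(1+\beta)I-1]N/\tau$. The periods are independent and identically distributed at $\theta=0$. Lemma~\ref{timer} and (\ref{CR}) give $\F\ge(v/\Lambda)^2\Lambda\la T\ra=\gamma R$. The last assertion follows from (\ref{noise}) with $K=1$.
\end{proof}

\subsection{The optimal tradeoff}

We can now fill in the range between these two mechanisms. For $R\ge1$ and $0\le\sigma\le\infty$, let $\F^*(R,\sigma)$ be the supremum of $\F$ over all networks and readouts of Section~\ref{methods} that have two percepts, gains $G_B,G_E\le1$, entropy production per switch at most $\sigma$, and all total jump rates at most $R/\la T\ra$.

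\begin{theorem}\label{sharp}
There is an absolute constant $c>0$ such that, for all $R\ge1$ and $0\le\sigma\le\infty$,
\[
c\,\min\{R,\ 1+\sigma+\ln R\}\le\F^*(R,\sigma)\le49\,\min\{R,\ 1+\sigma+\ln R\}.
\]
Moreover, if $\F\le c_0+c_1\sigma+c_2\ln R$ for all two-percept networks with $G_B=1$, $G_E=0$ and $\sigma<\infty$, then $c_1\ge1/2$ and $c_2\ge1/4$.
\end{theorem}

\begin{proof}
Theorem~\ref{main} gives $\F\le49(1+\sigma+\ln R)$. Also, $\F_n\le\E\,\Xi^2$, which is at most four times the expected number of jumps up to $S_n$. Hence $\F\le4R$, and the upper bound follows.

For the lower bound we need one more example. Fix $v$ and $\rho$ as in Proposition~\ref{log}. On a ring of $2N\ge4$ states take clockwise rates $\e^\theta(1+v)/2$ and counterclockwise rates $\e^\theta(1-v)/2$, and work at $\theta=0$. Let $A_1$ and $A_2$ be two opposite states. The dominance times are independent copies of the time $T$ at which the corresponding walk $\zeta_t$ on the integers, started at zero, reaches $\pm N$.

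The walk ends at $-N$ with probability $\rho^N/(1+\rho^N)$. By optional stopping, $\zeta_T-vT$ has mean zero and variance $\E T$. Thus
\[
\E T=\frac Nv\,\frac{1-\rho^N}{1+\rho^N},\qquad
v\sqrt{\Var T}\le\sqrt{\E T}+\sqrt{\Var\zeta_T}\le\sqrt{N/v}+2N\rho^{N/2}.
\]
The entropy production rate is $v\ln(1/\rho)$. Using (\ref{CR}) and $\Lambda=1$, the ring has
\begin{equation}\label{ring}
\F\ge(1-o(1))\,vN,\qquad \sigma\le N\ln(1/\rho),\qquad R\le N/v .
\end{equation}

Take $v=1/2$, and in each family choose $N$ as large as the constraints permit. Proposition~\ref{log} gives $\F^*\ge c'\ln R$ once $R$ exceeds an absolute constant. Equation (\ref{ring}) gives $\F^*\ge c'\min\{R,\sigma\}$ once this minimum exceeds an absolute constant. The two-state network gives $\F^*\ge1$ in all cases. The lower bound follows, since
\[
\min\{R,\ 1+\sigma+\ln R\}\le1+\ln R+\min\{R,\sigma\}.
\]

For the final assertion, let $N\to\infty$ at fixed $v$. The ring forces $c_1\ge v/\ln(1/\rho)$, and Proposition~\ref{log} forces $c_2\ge v/(2\ln(1/\rho))$. Now let $v\to0$, so that $\ln(1/\rho)\sim2v$.
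\end{proof}

\section{Discussion}

The roles of noise and adaptation in rivalry have usually been assessed by comparing particular models \cite{moreno07,shpiro09,kilpatrick12}. We have compared all finite Markov networks whose input acts on energies and barriers with bounded gain. Such a network can buy information with dissipation, at a linear cost, or with long dominance times, at an exponential cost. Nothing in Theorem~\ref{main} singles out depression among dissipative mechanisms, but Proposition~\ref{dep} shows that depletion and recovery alone suffice to reach the largest possible order.

The theorem also applies without a physical stimulus. Multiplying all rates by $\e^\theta$ is always an admissible input with $K=1$, and it merely rescales the record in time. The resulting information $\F_{\rm scale}$ is therefore determined by the law of the observed sequence. Its fixed-time analogue limits the precision of non-Markovian clocks \cite{zheng26b}. Theorem~\ref{main} turns it into a bound on hidden dissipation,
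\[
\sigma\ge2(\F_{\rm scale}-1)-\ln\bigl((m-1)R\bigr).
\]
For two percepts with independent durations of common density $f$, we have $\F_{\rm scale}=\int_0^\infty(1+tf'/f)^2f\,\d t$. Unlike the variance bounds of \cite{skinner21,pietzonka24}, this inequality needs an estimate of the readout rate. In return, it detects sharp peaks in a density whose coefficient of variation exceeds one.

Several questions remain. For inputs that act on barriers, the coefficient of $\sigma$ in (\ref{ceiling}) is exact, while that of $\ln R$ lies between $1/4$ and $1/2$. We have not optimized the factor $6$ in $K$. Our noise-driven example uses hysteresis; the ceiling also holds for threshold readouts, but we do not know whether they attain the logarithm. Finally, our proofs concern finite state spaces, so they do not directly cover the Langevin and neural field equations of \cite{kilpatrick12}. With a detector of finite rate, however, (\ref{noise}) applies to every reversible lattice approximation of a gradient system with bounded gains, and it involves neither the mesh nor the dimension. This suggests that the same ceiling holds for spatially extended models with an energy function.

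\end{document}
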